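# The Expected Ratio-Cut via Multilinear Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a shorter proof of the formula of Ghriss and Monteleoni for the expected ratio-cut of a clustering with independent random assignments. Their expression is a multilinear polynomial, so it is enough to check it on hard assignments, where it reduces to the definition of the ratio-cut. The proof needs no conditioning, no inverse moments and no generating functions. The same argument proves their upper bound on the expectation, with the coefficient $e^2/2$ lowered to the optimal value $1$.

## 1 INTRODUCTION

Graph clustering looks for groups of samples that are weakly connected to the rest of the data. The ratio-cut (Hagen and Kahng, 1992) scores each group by the weight of its boundary divided by its size. Because this objective is discrete, it has to be relaxed before it can be used to train a neural network.

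The probabilistic ratio-cut (PRCut) of Ghriss and Monteleoni (2025) does this by letting each vertex draw its cluster independently. Their main theorem is an exact formula for the expected ratio-cut, and their training loss comes from an upper bound on that formula. The apparent obstacle to such a formula is the random cluster size in the denominator. The existing proofs handle it by studying the distribution of that size.

In this paper, we show that this distribution is not needed. The formula has degree at most one in each assignment probability, and taking the expectation of such a polynomial simply replaces each assignment by its probability. Only probabilities equal to $0$ or $1$ remain to be checked. This proves the theorem under its original hypotheses, and a second check of the same kind proves the upper bound.

## 2 BACKGROUND

This section fixes the notation and the random model. A general account of graph cuts is given by von Luxburg (2007).

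Consider a graph on $\mathcal V=\{1,\dots,n\}$, $n\ge2$, with a symmetric non-negative weight matrix $W$. As in Ghriss and Monteleoni (2025), we take $W_{ii}=0$. A non-empty cluster $C\subseteq\mathcal V$ has indicator vector $\mathbf 1_C$, ratio assignment $f=\mathbf 1_C/\sqrt{|C|}$, and cost

$$
\rho(C)\stackrel{\text{def}}{=}\frac12\sum_{i,j=1}^nW_{ij}(f_i-f_j)^2=\frac1{|C|}\sum_{i\in C,\ j\notin C}W_{ij}. \tag{1}
$$

We set $\rho(\emptyset)=0$. This agrees with their convention, which makes $f$ constant when the cluster is empty.

Let $P\in[0,1]^{n\times k}$ be row-stochastic. In the random clustering $\mathcal C_k=\{C_1,\dots,C_k\}$ with parameter $P$, each indicator vector $\mathbf a^{(\ell)}=\mathbf 1_{C_\ell}$ has independent coordinates, with $\Pr(a^{(\ell)}_i=1)=P_{i,\ell}$. The random ratio-cut is

$$
\widehat{\operatorname{RatioCut}}(\mathcal C_k)\stackrel{\text{def}}{=}\sum_{\ell=1}^k\rho(C_\ell).
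$$

This is the normalization used in their theorem. Their deterministic definition carries an extra factor $\frac12$.

A polynomial is *multilinear* if it is a linear combination of monomials $\prod_{m\in S}x_m$ with $S\subseteq\mathcal V$. If $\mathbf a\in\{0,1\}^n$ has independent coordinates and mean $\mathbf p$, then $\mathbb E\big[\prod_{m\in S}a_m\big]=\prod_{m\in S}p_m$. By linearity,

$$
\mathbb E[Q(\mathbf a)]=Q(\mathbf p)\qquad\text{for every multilinear }Q. \tag{2}
$$

This is the only fact from probability that our proofs use.

## 3 RELATED WORK

Ghriss and Monteleoni (2025) obtain their formula from two probabilistic lemmas. The first conditions on the assignments of the endpoints of an edge:

$$
\mathbb E\big[(f_i-f_j)^2\big]=(p_i+p_j-2p_ip_j)\,\mathbb E\Big[\frac1{1+Z}\Big],\qquad Z=\sum_{m\ne i,j}a_m .
$$

The second computes this inverse moment of the Poisson binomial variable $Z$, by a technique that goes back to Chao and Strawderman (1972). It writes $1/(1+Z)$ as $\int_0^1t^Z\,dt$, exchanges the integral with the expectation, inserts the generating function of $Z$ (derived in a further lemma), and changes variables. The upper bound then needs a separate argument, based on Jensen's inequality and an estimate of $(n/(n-2))^{n-2}$ that costs a factor $e^2$. When discussing tightness, they also evaluate their integral at hard assignments. That evaluation is the starting point of our proof.

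Ghriss (2026) extends the formula to clusters measured by arbitrary positive vertex sizes, again through an inverse moment and a generating function. That paper also derives hypergeometric upper bounds, which we do not try to improve. Its Proposition 1 states the PRCut bound with coefficient $1$ and attributes it to the earlier paper, whose rigorous argument gives $e^2/2$. We therefore make no claim to the statement of that inequality. We supply a proof and show that the coefficient is optimal.

Identity (2) is classical. It underlies the multilinear extension of a game (Owen, 1972), and extensions of this kind serve as losses in neural combinatorial optimization (Karalias and Loukas, 2020; Wang et al., 2022).

The earlier proofs are already elementary, and ours shares two ingredients with them: independence and the integral of a power. Our observation is that these two suffice, each used once, if the computation is done on a fixed cluster before any expectation is taken. Neither probabilistic lemma is then required.

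## 4 PROPOSED METHOD

We treat the PRCut expression as a polynomial in $\mathbf x\in\mathbb R^n$, with no randomness involved:

$$
\operatorname{RC}(\mathbf x)\stackrel{\text{def}}{=}\frac12\sum_{i,j=1}^nW_{ij}\,(x_i+x_j-2x_ix_j)\int_0^1\prod_{m\ne i,j}(1-x_mt)\,dt. \tag{3}
$$

Two properties can be read directly from (3), as we verify in Appendix A.1.

**Lemma 4.1 (Hard assignments).** *The polynomial $\operatorname{RC}$ is multilinear, and $\operatorname{RC}(\mathbf 1_C)=\rho(C)$ for every $C\subseteq\mathcal V$.*

The main theorem of Ghriss and Monteleoni (2025) follows in one line.

**Theorem 1 (Ratio-cut expectation).** *For every row-stochastic $P\in[0,1]^{n\times k}$, the random clustering with parameter $P$ satisfies*

$$
\mathbb E\Big[\widehat{\operatorname{RatioCut}}(\mathcal C_k)\Big]=\sum_{\ell=1}^k\operatorname{RC}(P_{:,\ell}).
$$

*Proof.* By Lemma 4.1 and (2), $\ \mathbb E[\rho(C_\ell)]=\mathbb E[\operatorname{RC}(\mathbf a^{(\ell)})]=\operatorname{RC}(P_{:,\ell})$. Sum over $\ell$. ∎

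The rest of this section applies the same argument to two related results. Theorem 1 does not depend on them.

### 4.1 Upper bound on the expected ratio-cut

Identity (2) also transfers inequalities: a multilinear polynomial that is at most $c$ on $\{0,1\}^n$ is at most $c$ on $[0,1]^n$. Write $\overline{\mathbf p}=\frac1n\sum_mp_m$. In Appendix A.2, we use this principle to bound each integral in $\operatorname{RC}(\mathbf p)$ by $2/(n\overline{\mathbf p})$, which gives the following.

**Lemma 4.2 (Sharp upper bound).** *For every $\mathbf p\in[0,1]^n$ with $\overline{\mathbf p}>0$,*

$$
\operatorname{RC}(\mathbf p)\le\frac1{n\overline{\mathbf p}}\sum_{i,j=1}^nW_{ij}\,(p_i+p_j-2p_ip_j). \tag{4}
$$

*For each $n\ge2$, the coefficient $1$ on the right is the smallest that works for all $W$ and $\mathbf p$.*

The bound of Ghriss and Monteleoni (2025) is (4) with the right-hand side multiplied by $e^2/2\approx3.69$, so it follows as well.

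**Interpretation.** Lemma 4.1 says that $\operatorname{RC}$ is Owen's multilinear extension of the set function $\rho$. From this point of view, the integral in (3) is a compact way to write $1/|C|$ as a polynomial in the assignments. Its agreement with the ratio-cut at hard assignments looks like a consistency check, but it determines the expectation for every $P$.

### 4.2 General vertex sizes

Give each vertex a size $s_m>0$ and let $\operatorname{vol}(C)=\sum_{m\in C}s_m$. Define $\rho_s(C)$ by replacing $|C|$ with $\operatorname{vol}(C)$ in the last expression of (1), with $\rho_s(\emptyset)=0$. Taking the sizes to be the degrees gives the normalized cut. Our argument recovers the formula of Ghriss (2026) for this setting, as shown in Appendix A.3.

**Lemma 4.3 (Volume-cut expectation).** *If $\mathbf 1_C$ has independent coordinates and mean $\mathbf p$, then*

$$
\mathbb E[\rho_s(C)]=\sum_{i\ne j}W_{ij}\,p_i(1-p_j)\int_0^1t^{s_i-1}\prod_{m\ne i,j}(1-p_m+p_mt^{s_m})\,dt. \tag{5}
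$$

## 5 Conclusion and future work

We have proved the formula for the expected ratio-cut by noting that it is multilinear and correct on hard assignments. The same reduction gives the PRCut upper bound with its optimal coefficient, and the formula for general vertex sizes.

Independence enters only through (2). Lemma 4.1 is deterministic, so $\mathbb E[\rho(C)]=\mathbb E[\operatorname{RC}(\mathbf 1_C)]$ holds for any random cluster. This may be a useful starting point for models with dependent assignments whose mixed moments are tractable.

## A Proofs for the expectation and the upper bound

### A.1 Hard assignments

**Lemma 4.1 (restated).** *The polynomial $\operatorname{RC}$ is multilinear, and $\operatorname{RC}(\mathbf 1_C)=\rho(C)$ for every $C\subseteq\mathcal V$.*

*Proof.* Only terms with $i\ne j$ contribute to (3). In each of them, no two factors share a coordinate of $\mathbf x$, so $\operatorname{RC}$ is multilinear.

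At $\mathbf x=\mathbf 1_C$, the factor $x_i+x_j-2x_ix_j$ equals $1$ if exactly one of $i,j$ lies in $C$, and $0$ otherwise. In the first case, the integral is $\int_0^1(1-t)^{|C|-1}dt=1/|C|$. Hence (3) reduces to (1), or to $0$ if $C$ is empty. ∎

### A.2 Sharp upper bound

**Lemma 4.2 (restated).** *Inequality (4) holds for all $\mathbf p\in[0,1]^n$ with $\overline{\mathbf p}>0$, and its coefficient is optimal for each $n\ge2$.*

*Proof.* For $S\subseteq\mathcal V$, let $\mathbb I_S(\mathbf x)=\int_0^1\prod_{m\in S}(1-x_mt)\,dt$. At a binary point with $z$ ones in $S$, it equals $1/(1+z)$. Fix $i\neq j$, let $R=\mathcal V\setminus\{i,j\}$, and consider the multilinear polynomial

$$
F(\mathbf x)=2\,\mathbb I_R(\mathbf x)+\sum_{m\in R}x_m\,\mathbb I_{R\setminus\{m\}}(\mathbf x).
$$

At a binary point with $z$ ones in $R$, we have $F=2$ if $z=0$, and $F=\frac2{1+z}+z\cdot\frac1z\le2$ if $z\ge1$. By (2), $F(\mathbf p)\le2$.

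Each factor $1-p_mt$ lies in $[0,1]$, so $0\le\mathbb I_R(\mathbf p)\le\mathbb I_{R\setminus\{m\}}(\mathbf p)$. Since also $p_i+p_j\le2$,

$$
n\overline{\mathbf p}\;\mathbb I_R(\mathbf p)=\Big(p_i+p_j+\sum_{m\in R}p_m\Big)\mathbb I_R(\mathbf p)\le F(\mathbf p)\le2 .
$$

The factors $p_i+p_j-2p_ip_j=p_i(1-p_j)+p_j(1-p_i)$ and $W_{ij}$ are non-negative, so inserting this bound into (3) gives (4).

For optimality, let $W_{12}=W_{21}=1$ be the only non-zero weights, and take $\mathbf p=(1,1-\varepsilon,0,\dots,0)$ with $0<\varepsilon<1$. The two sides of (4) are $\varepsilon$ and $2\varepsilon/(2-\varepsilon)$, and their ratio tends to $1$ as $\varepsilon\to0$. ∎

### A.3 General vertex sizes

**Lemma 4.3 (restated).** *If $\mathbf 1_C$ has independent coordinates and mean $\mathbf p$, then (5) holds.*

*Proof.* Call the right-hand side $Q(\mathbf p)$. The integrals converge because $s_i>0$, and $Q$ is multilinear for the same reason as $\operatorname{RC}$. For a fixed set $A\subseteq\mathcal V$, only the terms with $i\in A$ and $j\notin A$ survive in $Q(\mathbf 1_A)$. For these terms, the integral is $\int_0^1t^{\operatorname{vol}(A)-1}dt=1/\operatorname{vol}(A)$. Hence $Q(\mathbf 1_A)=\rho_s(A)$, and (2) gives $\mathbb E[\rho_s(C)]=\mathbb E[Q(\mathbf 1_C)]=Q(\mathbf p)$. ∎
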